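\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Hidden Convexity and Uniqueness in the Control of a Stationary Sandpile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the source that steers a stationary sandpile optimally towards a target is unique. The pile solves a variational inequality with a gradient constraint, and the source is penalized in the spectral $H^{-s}$ norm, $0\le s\le 1$. For a homogeneous material, we prove that the optimal source is unique for every target if and only if $(-\Delta)^{1-s}\operatorname{dist}(\cdot,\partial\Omega)\ge0$. In that case the control problem is equivalent to a strongly convex one and has no other local minimizer. The condition holds precisely when $s$ is at least a critical exponent of the domain. In the plane this exponent vanishes exactly for convex domains, and its set of values is $\{0\}\cup(1/2,1]$. We also treat nonnegative sources, and show that for $s<1$ a penalty in the state equation destroys uniqueness on every domain.
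\end{abstract}

\maketitle

\section{Introduction}

Sand poured on a table $\Omega$ builds up until its slope reaches a critical value $\varphi$. The surplus slides down and leaves through the rim. In the stationary model of Arndt and Rautenberg \cite{AR}, which builds on the work of Prigozhin \cite{Pr}, the pile $u=u(f)$ produced by a source $f$ is the unique $u\in K$ such that
\begin{equation}\label{eq:VI}
\langle-\epsilon\Delta u-f,v-u\rangle\ge0\quad\text{for all }v\in K,
\end{equation}
where $\epsilon>0$ and
\begin{equation}\label{eq:K}
K:=\{v\in H_0^1(\Omega):|\nabla v|\le\varphi\text{ a.e.}\}.
\end{equation}
The function $\varphi$ is bounded away from zero, and it is constant if only one material is present.

Given a target $u^d\in L^2(\Omega)$ and $\lambda>0$, the control problem posed in \cite{AR} reads
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize}\quad J(f):=\frac12\int_\Omega|u(f)-u^d|^2\dd x+\lambda\|f\|_{Y'}^2\quad\text{over }f\in Y',
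\end{equation}
where $H_0^1(\Omega)\subset Y\subset L^2(\Omega)$. We let $Y$ run through the interpolation scale between these two spaces. That is,
\[
\|f\|_{Y'}=\|(-\Delta)^{-s/2}f\|_{L^2(\Omega)},\qquad 0\le s\le1,
\]
with spectral powers of the Dirichlet Laplacian. Since $f\mapsto u(f)$ is nonlinear and nonsmooth, \cite{AR} replaces \eqref{eq:VI} by a penalized equation and develops the derivatives needed for local optimization methods. This leaves a global question: can \eqref{eq:P} have several solutions, or local solutions that are not global?

General results suggest that it can. Christof and Hafemeyer \cite{CH} show that a tracking problem with a weakly continuous, non-affine control-to-state map has several solutions for some desired state and desired control. Pighin \cite{Pi} gives semilinear examples in which the desired control is zero, as it is in \eqref{eq:P}. The closest positive result is due to Christof and Wachsmuth \cite{CW}. They rewrite the $L^2$ control of the obstacle problem as a state constrained problem, and deduce uniqueness when the obstacle is subharmonic. We know of no such result for gradient constraints, nor of a condition on $K$ that is both necessary and sufficient.

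We answer the question here. For constant $\varphi$, the answer depends only on the shape of the largest possible pile, $\delta:=\operatorname{dist}(\cdot,\R^n\setminus\Omega)$. Problem \eqref{eq:P} is uniquely solvable for all targets if and only if
\begin{equation}\label{eq:crit}
(-\Delta)^{1-s}\delta\ge0,
\end{equation}
and then it has no other local solution. The parameters $\epsilon$ and $\lambda$ play no role. Condition \eqref{eq:crit} changes character at $s=1/2$. For $s\le1/2$, and in particular for $Y'=L^2(\Omega)$, it holds on a planar table exactly when the table is convex. For every $s>1/2$ it also holds on some nonconvex tables.

We proceed as follows. Section \ref{sec:abs} deals with general convex constraints, and Theorem \ref{thm:abs} reduces uniqueness to the invariance of $K$ under a family of resolvents. Section \ref{sec:app} specializes to the sandpile. Three lemmata lead to the main result, Theorem \ref{thm:main}, after which we treat nonnegative sources. Section \ref{sec:alg} examines the effect of regularization and the consequences for algorithms. We close with some open questions.

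\section{Preliminaries and abstract results}\label{sec:abs}

In all that follows, $\Omega\subset\R^n$ is a bounded domain equal to the interior of its closure, and $\epsilon,\lambda>0$ are fixed. Let $A=-\Delta$ be the Dirichlet Laplacian, with eigenvalues $0<a_1\le a_2\le\cdots$. We write $v_k$ for the coefficients of $v$ in an orthonormal eigenbasis. For $r\in\R$, let $X_r$ be the Hilbert space with inner product and norm
\[
(v,w)_r:=\sum_k a_k^rv_kw_k,\qquad \|v\|_r^2:=(v,v)_r.
\]
Thus $X_1=H_0^1(\Omega)$, $X_0=L^2(\Omega)$, $X_{-1}=H^{-1}(\Omega)$ and $Y'=X_{-s}$.

In this section $K\subset X_1$ is any closed convex set such that
\begin{equation}\label{eq:absorb}
\text{for each }\psi\in C_c^\infty(\Omega)\text{ there is }\eta>0\text{ with }\pm\eta\psi\in K.
\end{equation}
This covers \eqref{eq:K}, also for variable $\varphi$. The solution $u(f)$ of \eqref{eq:VI} is the $X_1$-projection of $(\epsilon A)^{-1}f$ onto $K$, so $f\mapsto u(f)$ is Lipschitz from $X_{-1}$ to $X_1$. We set
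\[
\hat f:=\epsilon Au(f).
\]
This source builds the same pile as $f$, with no help from the constraint. The difference $f-\hat f$ accounts for the material that slides.

For $\alpha\in[0,1]$ and $t>0$, put $R_t^\alpha:=(I+tA^\alpha)^{-1}$. We call $K$ \emph{$\alpha$-invariant} if $R_t^\alpha K\subset K$ for all $t>0$. Since $0\in K$, the set $K$ is always $0$-invariant. Our first lemma adapts two classical tools to the scale $X_r$: the regularity argument of Brezis and Stampacchia \cite{BS} and the invariance criterion of Ouhabaz \cite{Ou}.

\begin{lemma}\label{lem:inv}
Let $s\in[0,1]$ and $\alpha=1-s$. The following are equivalent.
\begin{itemize}
\item[(a)] $K$ is $\alpha$-invariant.
\item[(b)] For all $f\in Y'$, we have $\hat f\in Y'$ and $(f-\hat f,\hat f)_{-s}\ge0$.
\item[(c)] For all $f\in Y'$, we have $\hat f\in Y'$ and $\|\hat f\|_{-s}\le\|f\|_{-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
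Assume (a). Testing \eqref{eq:VI} with $v=R_t^\alpha u(f)$ gives
\[
\sum_k\frac{a_k^{-s}}{1+ta_k^\alpha}\,\hat f_k^2\le\sum_k\frac{a_k^{-s}}{1+ta_k^\alpha}\,f_k\hat f_k.
\]
The left side is finite because $\hat f\in X_{-1}$. By the Cauchy--Schwarz inequality it is therefore at most $\|f\|_{-s}^2$. Letting $t\downarrow0$ proves (b), which implies (c).

Assume (c) and let $v\in K$. The function $w=R_t^\alpha v$ is the unique minimizer of $\|w-v\|_1^2+t\|w\|_{2-s}^2$. Its projection $\tilde w=u(\epsilon Aw)$ onto $K$ satisfies $\|\tilde w-v\|_1\le\|w-v\|_1$, and (c) gives $\|\tilde w\|_{2-s}\le\|w\|_{2-s}$. Hence $w=\tilde w\in K$.
\end{proof}

The second lemma is a form of the principle behind the convexity of Chebyshev sets \cite{As}, which is also the basis of \cite{CH}. We include a proof because we only want to use smooth targets.

\begin{lemma}\label{lem:cheb}
Let $F:X_0\to[0,\infty]$ be proper, with compact sublevel sets and $F(v)\ge\frac12\|v\|_0^2$. If $F-(p,\cdot)_0$ has only one minimizer for each $p\in C_c^\infty(\Omega)$, then $F$ is convex.
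\end{lemma}

\begin{proof}
By coercivity and compactness the minimizer $v(p)$ exists, and it stays in a compact set when $p$ is bounded in $X_0$. By uniqueness it depends continuously on $p$. The conjugate $F^*(p)=(p,v(p))_0-F(v(p))$ satisfies
\[
(q-p,v(p))_0\le F^*(q)-F^*(p)\le(q-p,v(q))_0.
\]
Choose increasing finite dimensional spaces $V_j\subset C_c^\infty(\Omega)$ whose union is dense in $X_0$, with orthogonal projections $\pi_j$. Then $F^*$ is differentiable on $V_j$, with gradient $\pi_jv(p)$.

Let $u=(1-\vartheta)u_0+\vartheta u_1$ with $\vartheta\in(0,1)$, and suppose that $m:=(1-\vartheta)F(u_0)+\vartheta F(u_1)$ is finite. Since $F^*(p)-(p,u)_0\ge-m$, the function
\[
p\mapsto F^*(p)-(p,u)_0+\frac1{2j}\|p\|_0^2
\]
has a minimizer $p_j$ on $V_j$. From $F^*(0)\le0$ we get $\|p_j\|_0^2\le2jm$. With $v_j:=v(p_j)$, stationarity gives $\pi_j(v_j-u)=-p_j/j\to0$. Moreover,
\[
F(v_j)=(p_j,v_j)_0-F^*(p_j)\le m+(p_j,v_j-u)_0=m-\|p_j\|_0^2/j\le m.
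\]
So $v_j$ stays in the compact set $\{F\le m\}$, and its only possible limit point is $u$. Hence $F(u)\le m$.
\end{proof}

Together, the two lemmata give a dichotomy. Its first half extends the idea used for obstacles in \cite{CW}, namely to replace a control by the cheapest one with the same state.

\begin{theorem}\label{thm:abs}
Let $s\in[0,1]$.
\begin{itemize}
\item[(i)] If $K$ is $(1-s)$-invariant, then for every $u^d\in L^2(\Omega)$ problem \eqref{eq:P} has exactly one local minimizer $\bar f$, and
\begin{equation}\label{eq:growth}
J(f)\ge J(\bar f)+\frac\lambda2\|f-\bar f\|_{-s}^2\quad\text{for all }f\in Y'.
\end{equation}
Moreover $\bar f=\epsilon A\bar u$, where $\bar u$ solves the strongly convex problem
\begin{equation}\label{eq:Q}\tag{Q}
\text{Minimize}\quad\frac12\|u-u^d\|_0^2+\lambda\epsilon^2\|u\|_{2-s}^2\quad\text{over }u\in K\cap X_{2-s}.
\end{equation}
\item[(ii)] If $K$ is not $(1-s)$-invariant, then for some $u^d\in C_c^\infty(\Omega)$ problem \eqref{eq:P} has two global minimizers with different states.
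\end{itemize}
\end{theorem}

\begin{proof}
(i) On the closed convex set $\mathcal C:=\{g\in Y':(\epsilon A)^{-1}g\in K\}$ we have $u(g)=(\epsilon A)^{-1}g$. Minimizing $J$ over $\mathcal C$ is therefore problem \eqref{eq:Q}. It has a unique solution $\bar f$, and
\begin{equation}\label{eq:g1}
J(g)\ge J(\bar f)+\lambda\|g-\bar f\|_{-s}^2\quad\text{for }g\in\mathcal C.
\end{equation}
Let $f\in Y'$. By Lemma \ref{lem:inv}, $\hat f\in\mathcal C$. For $t\in[0,1]$ put $f_t:=\hat f+t(f-\hat f)$. Since $\epsilon Au(f)-f_t=t(\epsilon Au(f)-f)$, we have $u(f_t)=u(f)$. Thus
\begin{equation}\label{eq:g2}
J(f_t)=J(\hat f)+2\lambda t\,(f-\hat f,\hat f)_{-s}+\lambda t^2\|f-\hat f\|_{-s}^2,
\end{equation}
and the middle term is nonnegative. Combining \eqref{eq:g2} for $t=1$ with \eqref{eq:g1} for $g=\hat f$ gives \eqref{eq:growth}.

If $f\ne\hat f$, then \eqref{eq:g2} is strictly increasing in $t$, so $f=f_1$ is not a local minimizer. Hence every local minimizer lies in $\mathcal C$, and by convexity it equals $\bar f$.

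(ii) Here $s<1$, so $Y'$ embeds compactly in $X_{-1}$. Weak convergence of sources in $Y'$ thus implies strong convergence of states. Define
\begin{equation}\label{eq:F}
F(u):=\frac12\|u\|_0^2+\lambda\inf\{\|f\|_{-s}^2:f\in Y',\ u(f)=u\},
\end{equation}
with $\inf\emptyset=\infty$. The infimum is attained when it is finite, and the sublevel sets of $F$ are compact in $X_0$. The optimal states for a target $p$ are exactly the minimizers of $F-(p,\cdot)_0$.

Suppose that the optimal state is unique for every $p\in C_c^\infty(\Omega)$. Then $F$ is convex by Lemma \ref{lem:cheb}. Let $f\in Y'$, $u=u(f)$ and $t\in(0,1)$. Since $F(0)=0$, we have $F(tu)\le tF(u)<\infty$, so $tu=u(g)$ for some $g\in Y'$. By \eqref{eq:absorb}, we may test the inequality for any such $g$ with $tu\pm(1-t)\eta\psi$. This forces
\begin{equation}\label{eq:forced}
g=\epsilon A(tu)=t\hat f.
\end{equation}
Hence $\hat f\in Y'$ and
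\[
\frac{t^2}2\|u\|_0^2+\lambda t^2\|\hat f\|_{-s}^2=F(tu)\le\frac t2\|u\|_0^2+\lambda t\|f\|_{-s}^2.
\]
Letting $t\uparrow1$ gives condition (c) of Lemma \ref{lem:inv}, a contradiction.
\end{proof}

It remains to decide which alternative holds for a given table.

\section{Application to the homogeneous sandpile}\label{sec:app}

Let $K$ be given by \eqref{eq:K} with constant $\varphi$. Dividing $u$, $f$ and $u^d$ by $\varphi$, we take $\varphi=1$ in this section. Functions on $\Omega$ are extended by zero. Each $v\in K$ is then $1$-Lipschitz on $\R^n$ and vanishes outside $\Omega$, so $|v|\le\delta$. We also use that
\begin{equation}\label{eq:H10}
v\in H^1(\R^n)\ \text{ and }\ |v|\le C\delta\quad\Longrightarrow\quad v\in X_1.
\end{equation}
Indeed, the functions $(v^\pm-\eta)^+$ have compact support in $\Omega$ and converge to $v^\pm$ as $\eta\downarrow0$. In particular, $\delta\in K$.

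For $g\in X_{-1}$, we write $g\ge0$ if $\langle g,v\rangle\ge0$ for all nonnegative $v\in X_1$. The operators $e^{-\tau A}$ and $(\tau+A)^{-1}$ preserve this order. For $0<\beta<1$ and $\sigma\ge0$, Kato's formula \cite{Ka} states that
\begin{equation}\label{eq:kato}
(\sigma+A^\beta)^{-1}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{\tau^\beta\,(\tau+A)^{-1}}{\sigma^2+2\sigma\tau^\beta\cos\pi\beta+\tau^{2\beta}}\dd\tau.
\end{equation}
Hence $R_t^\beta$ and $A^{-\beta}$ preserve the order too. Keeping only $\tau\le1$ in \eqref{eq:kato}, we find $c_\beta>0$, independent of $\Omega$, such that
\begin{equation}\label{eq:lower}
(\sigma+A^\beta)^{-1}g\ge c_\beta(I+A)^{-1}g\quad\text{for }g\ge0,\ 0\le\sigma\le1.
\end{equation}

We first show that the invariance of $K$ can be read off from the single function $\delta$. For $\alpha=1$ on convex domains, invariance goes back to \cite{BS}, and comparison with translates is a classical device for the torsion problem; see \cite{BSi}. For $\alpha<1$ the operator $A^\alpha$ is nonlocal and does not commute with translations. We therefore carry out the comparison on the extension of Caffarelli--Silvestre \cite{CS} and Stinga--Torrea \cite{ST}. The point is that the sign of $A^\alpha\delta$ keeps the whole extension below $\delta$.

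\begin{lemma}\label{lem:dist}
Let $\alpha\in[0,1]$. Then $K$ is $\alpha$-invariant if and only if $A^\alpha\delta\ge0$.
\end{lemma}

\begin{proof}
Both statements hold for $\alpha=0$, so let $\alpha>0$. We have
\begin{equation}\label{eq:res}
\delta-R_t^\alpha\delta=tR_t^\alpha A^\alpha\delta.
\end{equation}
If $K$ is $\alpha$-invariant, the left side is nonnegative. Dividing by $t$ and letting $t\downarrow0$ gives $A^\alpha\delta\ge0$.

Conversely, let $A^\alpha\delta\ge0$, $v\in K$ and $w=R_t^\alpha v$. By \eqref{eq:res}, $|w|\le R_t^\alpha\delta\le\delta$. Fix $h\in\R^n$ and write
\[
\partial_hW:=W(\cdot+h)-W,\qquad Z[W]:=(\partial_hW-|h|)^+.
\]
Integrals in $x$ are taken over $\R^n$. We claim that
\begin{equation}\label{eq:claim}
\int\partial_h(A^\alpha w)\,Z[w]\dd x\ge0.
\end{equation}
Since $tA^\alpha w=v-w$ and $\partial_hv\le|h|$, the claim yields
\[
0\le\int(\partial_hv-\partial_hw)\,Z[w]\dd x\le-\int Z[w]^2\dd x.
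\]
Then $\partial_hw\le|h|$ for every $h$, that is, $w\in K$.

\emph{The claim for $\alpha=1$.} Let $W\in X_2$ satisfy $|W|\le\delta$. As $\delta$ is $1$-Lipschitz,
\[
0\le Z[W]\le2\min\{\delta,\delta(\cdot+h)\}.
\]
By \eqref{eq:H10}, both $Z[W]$ and $Z[W](\cdot-h)$ belong to $X_1$. We may therefore integrate by parts in each of the two terms of $\partial_h(AW)$, and obtain
\begin{equation}\label{eq:local}
\int\partial_h(AW)\,Z[W]\dd x=\int\nabla\partial_hW\cdot\nabla Z[W]\dd x=\int|\nabla Z[W]|^2\dd x\ge0.
\end{equation}
The choice $W=w$ gives \eqref{eq:claim}.

\emph{The claim for $0<\alpha<1$.} Let
\[
\theta(z):=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-\rho-z^2/(4\rho)}\rho^{\alpha-1}\dd\rho.
\]
This Bessel-type function satisfies $\theta(0)=1$ and $(z^{1-2\alpha}\theta')'=z^{1-2\alpha}\theta$, and it decays exponentially together with its derivatives. Further, $-z^{1-2\alpha}\theta'(z)$ is bounded and tends to a constant $d_\alpha>0$ as $z\downarrow0$; see \cite{ST}. The operator $E_y:=\theta(yA^{1/2})$ has the two representations
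\[
E_y=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-\rho}\rho^{\alpha-1}e^{-\frac{y^2}{4\rho}A}\dd\rho
=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-\frac{y^2}{4\tau}}\tau^{\alpha-1}e^{-\tau A}A^\alpha\dd\tau,
\]
related by the substitution $\rho=\tau a_k$ on each eigenfunction. The first shows that $E_y$ preserves the order. The second, applied to $\delta$, converges in $X_{-1}$ and is nonincreasing in $y\ge0$, because $A^\alpha\delta\ge0$. Hence
\begin{equation}\label{eq:Ey}
0\le E_y\delta\le\delta.
\end{equation}

It follows that $W(y):=E_yw$ satisfies $|W(y)|\le\delta$. The map $W$ is smooth from $(0,\infty)$ to $X_2$, it decays exponentially together with $W'$, and $(y^{1-2\alpha}W')'=y^{1-2\alpha}AW$. Since $A^\alpha w\in X_0$, we also have $W(y)\to w$ and $-y^{1-2\alpha}W'(y)\to d_\alpha A^\alpha w$ in $X_0$ as $y\downarrow0$. The function
\[
H(y):=y^{1-2\alpha}\int\partial_hW'(y)\,Z[W(y)]\dd x
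\]
is locally Lipschitz. By \eqref{eq:local}, for almost every $y$,
\[
y^{2\alpha-1}H'(y)=\int\partial_h(AW)\,Z[W]\dd x+\int_{\{Z[W]>0\}}|\partial_hW'|^2\dd x\ge0.
\]
Since $H(y)\to0$ as $y\to\infty$, we conclude that $H(0+)\le0$. This is \eqref{eq:claim}.
\end{proof}

The condition $A^\alpha\delta\ge0$ persists when $\alpha$ decreases, because negative powers of $A$ preserve the order. We prove next that it does not become any weaker between $\alpha=1$ and $\alpha=1/2$. No smoothness of $\partial\Omega$ is needed.

\begin{lemma}\label{lem:gap}
If $A^{1/2}\delta\ge0$, then $\delta$ is superharmonic in $\Omega$, that is, $A\delta\ge0$.
\end{lemma}

\begin{proof}
For $\alpha=1/2$ we have $\theta(z)=e^{-z}$. The function $W(x,y):=(E_y\delta)(x)$ is thus harmonic and positive in $\Omega\times(0,\infty)$. It tends to $\delta$ locally uniformly in $\Omega$ as $y\downarrow0$, because $e^{-\tau A}\delta$ does so as $\tau\downarrow0$. By \eqref{eq:Ey} we have $W\le\delta$, so $W$ is continuous on $\overline\Omega\times[0,\infty)$. Assuming that $\delta$ is not superharmonic, we construct a lower barrier that violates $W\le\delta$.

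\emph{A test function at the boundary.} A continuous function that is not superharmonic is touched from below, at some point, by a $C^2$ function with positive Laplacian. Hence there are $x_1\in\Omega$ and a quadratic polynomial $\phi$ with $\Delta\phi=b>0$, $\phi(x_1)=\delta(x_1)$, and $\phi<\delta$ in a punctured neighborhood of $x_1$. Place the origin at a boundary point nearest to $x_1$. Then $\delta(x)\le|x|$, with equality at $x_1$, so $\nabla\phi(x_1)=e:=x_1/|x_1|$.

Put $\psi(x):=\phi(x+x_1)-|x_1|$. Then $\psi(0)=0$, $\nabla\psi(0)=e$ and $\Delta\psi=b$. For small $\rho>0$,
\[
\psi(x)<\delta(x+x_1)-|x_1|\le\delta(x)\quad\text{if }0<|x|\le2\rho.
\]
We may also assume that $\nabla\psi\ne0$ and $|\psi|\le1/2$ on $\overline B_{2\rho}$. Note that $\{\psi>0\}\cap B_{2\rho}\subset\Omega$, and set $U:=\{\psi>0\}\cap B_\rho$.

By continuity there is $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:side}
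W\ge\psi+\eta\quad\text{on }(\overline U\cap\partial B_\rho)\times[0,\eta].
\end{equation}
The hypersurface $\{\psi=0\}\cap B_{2\rho}$ is smooth. Hopf's lemma in $(\{\psi>0\}\cap B_{2\rho})\times(0,\infty)$ therefore provides $\sigma\in(0,1)$ with
\begin{equation}\label{eq:top}
W(\cdot,\eta)\ge2\sigma\psi\quad\text{on }\overline U.
\end{equation}

\emph{The barrier.} Let $G(p,y):=-py\log(p^2+y^2)$ on $[0,1/2]^2$. It vanishes on both axes, and $G_p$, $G_{pp}$ and $G_{yy}$ are bounded. In particular $0\le G\le Cp$. For $c>0$ define
\[
V(x,y):=\Bigl(1-(1-\sigma)\frac y\eta\Bigr)\psi(x)+c\,G(\psi(x),y)\quad\text{on }\overline U\times[0,\eta].
\]
If $c$ is small, then
\[
\Delta_{x,y}V\ge\sigma b+c\bigl(bG_p+|\nabla\psi|^2G_{pp}+G_{yy}\bigr)\ge0.
\]
Where $\psi=0$ we have $V=0\le W$, and for $y=0$ we have $V=\psi\le W$. On the rest of the boundary, $V\le W$ follows from \eqref{eq:side} and \eqref{eq:top} once $c$ is small. The maximum principle gives
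\[
V(x,y)\le W(x,y)\le\delta(x)\le|x|\quad\text{in }U\times(0,\eta).
\]
Take $x=re$, divide by $r$ and let $r\downarrow0$. The result is
\[
1-(1-\sigma)\frac y\eta+2cy\log\frac1y\le1\quad\text{for all }y\in(0,\eta),
\]
which is false for small $y$.
\end{proof}

Below the power $1/2$, some concavity of the boundary is tolerated.

\begin{lemma}\label{lem:ball}
Let $n\ge2$, and suppose that each point of $\partial\Omega$ is touched by an exterior ball of radius $r_0$. Put
\[
\kappa:=\frac{n-1}{r_0},\qquad L:=\max\delta,\qquad b:=\frac{\kappa L\,e^{\kappa L/2}}{\sqrt2}.
\]
Then $A^\alpha\delta\ge0$ for $\alpha=(2+3b+3b^2)^{-1}$.
\end{lemma}

\begin{proof}
In $\Omega$, $\delta$ is the infimum of $|x-z|-r_0$ over the centers $z$ of the exterior balls. Hence $\Delta\delta\le\kappa$ in the sense of distributions. Since $|\nabla\delta|=1$ a.e., every $g\in C^2[0,L]$ with $g(0)=0$ and $g'\ge0$ satisfies $A\,g(\delta)\ge-g''(\delta)-\kappa g'(\delta)$. For $z_\tau:=\tau(\tau+A)^{-1}\delta$ we deduce that
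\[
\tau g-g''-\kappa g'\ge\tau r\ \text{ on }[0,L]\quad\Longrightarrow\quad z_\tau\le g(\delta).
\]
Two admissible choices are
\[
g_1(r)=r+\frac\kappa\tau(1-e^{-kr}),\qquad g_2(r)=\tau\int_0^r\!\!\int_p^Le^{\kappa(q-p)}q\dd q\dd p,
\]
where $k\le\kappa+\sqrt\tau$ is the positive root of $k^2-\kappa k=\tau$. With $\tau_0:=2e^{-\kappa L}L^{-2}$, they give
\[
z_\tau\le\min\Bigl\{1+\frac\kappa{\sqrt\tau}+\frac{\kappa^2}\tau,\ \frac\tau{\tau_0}\Bigr\}\,\delta.
\]
Applying \eqref{eq:kato} with $\sigma=0$ and $\beta=1-\alpha$ to $A\delta$, we obtain
\begin{equation}\label{eq:bal}
A^\alpha\delta=\frac{\sin\pi\alpha}\pi\int_0^\infty\tau^{\alpha-1}(\delta-z_\tau)\dd\tau.
\end{equation}
Split the integral at $\tau_0$ and note that $b=\kappa/\sqrt{\tau_0}$. For $\alpha<1/2$, the integral is at least $\tau_0^\alpha\delta$ times
\[
\frac1{\alpha(1+\alpha)}-\frac b{\frac12-\alpha}-\frac{b^2}{1-\alpha}\ \ge\ \frac2{3\alpha}-\frac{b+b^2}{\frac12-\alpha}.
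\]
The right side vanishes for the stated value of $\alpha$.
\end{proof}

The map $\alpha\mapsto A^\alpha\delta$ is continuous from $[0,1]$ to $X_{-1}$. The set of $s\in[0,1]$ satisfying \eqref{eq:crit} is therefore a closed interval $[s_*,1]$. We call $s_*=s_*(\Omega)$ the \emph{critical exponent} of the table, and we can now state the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be constant. If $s\ge s_*$, then for every target \eqref{eq:P} has exactly one local minimizer, which is global, satisfies \eqref{eq:growth} and is given by \eqref{eq:Q}. If $s<s_*$, then some target in $C_c^\infty(\Omega)$ has two different optimal piles. Furthermore:
\begin{itemize}
\item[(i)] If $\delta$ is superharmonic in $\Omega$, then $s_*=0$. Otherwise $s_*>1/2$. For $n=2$, the first case occurs if and only if $\Omega$ is convex.
\item[(ii)] Under the assumption of Lemma \ref{lem:ball}, $s_*\le1-(2+3b+3b^2)^{-1}<1$.
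\item[(iii)] If $n=2$ and $\Omega$ contains a circular sector with opening larger than $\pi$ and vertex on $\partial\Omega$, then $s_*=1$. This applies to every nonconvex polygon.
\item[(iv)] Every number in $(1/2,1)$ is the critical exponent of a planar annulus.
\end{itemize}
In particular, the critical exponents of planar tables form exactly the set $\{0\}\cup(1/2,1]$.
\end{theorem}

\begin{proof}
The dichotomy follows from Theorem \ref{thm:abs} and Lemma \ref{lem:dist}. Item (i) follows from Lemma \ref{lem:gap} and the theorem of Armitage and Kuran \cite{AK}: a planar domain is convex if and only if the distance to its boundary is superharmonic in it. Item (ii) is Lemma \ref{lem:ball}.

For the remaining items let $n=2$ and $z:=(I+A)^{-1}\delta$. This function is positive and of class $C^2$ in $\Omega$, and $\Delta z\le z$. If $A^\alpha\delta\ge0$ for some $\alpha\in(0,1)$, then \eqref{eq:lower} and \eqref{eq:res} give
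\begin{equation}\label{eq:zbound}
c_\alpha z\le R_1^\alpha\delta\le\delta.
\end{equation}
To bound $z$ from below, let $h\ge0$ be harmonic with $x\cdot\nabla h\ge0$. Then $\zeta:=(1+|x|^2)h$ satisfies $\Delta\zeta\ge4h\ge\zeta$ for $|x|\le1$, so it is a lower barrier.

\emph{Proof of (iii).} Put the vertex at the origin. After shrinking the sector, we may assume that its radius is at most $1$, that its opening is $\omega>\pi$, and that its closure lies in $\Omega\cup\{0\}$. Take $h=r^{\pi/\omega}\sin(\pi\vartheta/\omega)$ in polar coordinates. By comparison, $z\ge c\,r^{\pi/\omega}$ on the bisector for some $c>0$. Since $\delta\le r$ and $\pi/\omega<1$, \eqref{eq:zbound} fails for every $\alpha$.

\emph{Proof of (iv).} Let $\Omega_\rho:=\{\rho<|x|<\rho+2\}$ and $\alpha_*(\rho):=1-s_*(\Omega_\rho)$. By (i), and by (ii) with $\kappa=1/\rho$ and $L=1$, we have $0<\alpha_*(\rho)<1/2$ and $\alpha_*(\rho)\to1/2$ as $\rho\to\infty$.

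For $\rho\le1/4$ we have $\delta\ge1/4$ on $\{1/2<|x|<3/2\}$. Hence $z\ge c_0$ on the unit circle, with $c_0>0$ independent of $\rho$. Comparison on $\{\rho<|x|<1\}$ with $h=\log(|x|/\rho)$ yields
\[
z\ge\frac{c_0\log2}{2\log(1/\rho)}\quad\text{on the circle }|x|=2\rho,
\]
where $\delta=\rho$. For fixed $\alpha$ this contradicts \eqref{eq:zbound} when $\rho$ is small. Thus $\alpha_*(\rho)\to0$ as $\rho\to0$.

It remains to show that $\alpha_*$ is continuous. We use the variable $r=|x|-\rho\in[0,2]$, in which $\delta=\min\{r,2-r\}$. The function $z_\tau$ in \eqref{eq:bal} solves a regular two-point boundary value problem, so it depends continuously on $(\rho,\tau)$ in $C^1[0,2]$. Hence $Q:=1-z_\tau/\delta$ is a continuous function of $(\rho,\tau,r)\in(0,\infty)\times[0,\infty)\times[0,2]$.

To estimate $Q$ for large $\tau$, set $v:=(\rho+r)^{1/2}(\delta-z_\tau)$. It vanishes at $r=0$ and $r=2$, and it solves
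\[
-v''+\Bigl(\tau-\frac1{4(\rho+r)^2}\Bigr)v=2(\rho+1)^{1/2}\,\mathbf m-(\rho+r)^{-1/2}\delta',
\]
where $\mathbf m$ is the unit point mass at $r=1$. For $\tau\ge\rho^{-2}$ the coefficient of $v$ is at least $k^2:=\tau/2$. Comparing with the solutions of $-v''+k^2v=2\mathbf m$ and of $-v''+k^2v=1$, we get
\[
|v|\le C\left(\frac{\sinh k\delta}{k\cosh k}+\frac1{k^2}\Bigl(1-\frac{\cosh k(1-\delta)}{\cosh k}\Bigr)\right)\le\frac{2C\delta}k.
\]
So $|Q|\le C'\tau^{-1/2}$ for large $\tau$, locally uniformly in $\rho$. Consequently
\[
M(\rho,\alpha):=\min_{0\le r\le2}\int_0^\infty\tau^{\alpha-1}Q(\rho,\tau,r)\dd\tau
\]
is continuous on $(0,\infty)\times(0,1/2)$. By \eqref{eq:bal}, $M(\rho,\alpha)<0$ if and only if $\alpha>\alpha_*(\rho)$.

If instead $\beta:=\alpha_*(\rho)-\alpha>0$, note that $g:=A^{\alpha_*(\rho)}\delta$ is continuous, nonnegative and nonzero. Then \eqref{eq:lower} and Hopf's lemma give
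\[
A^\alpha\delta=A^{-\beta}g\ge c_\beta(I+A)^{-1}g\ge c\,\delta
\]
with $c>0$, so $M(\rho,\alpha)>0$. Thus $M(\rho,\cdot)$ changes sign strictly at $\alpha_*(\rho)$. The continuity of $M$ implies that of $\alpha_*$, and the intermediate value theorem proves (iv).
\end{proof}

For $C^2$ domains in any dimension, $\delta$ is superharmonic if and only if the boundary has nonnegative mean curvature \cite{LLL}. Mean convexity therefore replaces convexity in (i) when $n\ge3$.

In practice material can often be added but not removed. Under this restriction the dependence on $s$ disappears.

\begin{theorem}\label{thm:pos}
Let $\varphi$ be constant, let $s\in[0,1]$, and restrict \eqref{eq:P} to sources $f\ge0$. If $\delta$ is superharmonic, then the conclusions of Theorem \ref{thm:abs}(i) hold among such sources, with $Au\ge0$ added to the constraints of \eqref{eq:Q}. Otherwise, some target in $C_c^\infty(\Omega)$ has two different optimal piles.
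\end{theorem}

\begin{proof}
Let $\delta$ be superharmonic, so that $K$ is $\alpha$-invariant for every $\alpha$. The proof of Theorem \ref{thm:abs}(i) carries over once we know that $f\ge0$ implies $\hat f\ge0$.

First let $0\le f\in X_0$ and $u=u(f)$. Then $\hat f\in X_0$ by Lemma \ref{lem:inv}. Write $g^-:=\max\{-g,0\}$ and test \eqref{eq:VI} with
\[
\max\{u,R_t^1u\}=u+\frac t\epsilon(R_t^1\hat f)^-\in K.
\]
Dividing by $t$ and letting $t\downarrow0$, we find $-\|\hat f^-\|_0^2\ge(f,\hat f^-)_0\ge0$. So $\hat f\ge0$. A general $f\ge0$ is the limit in $X_{-1}$ of the nonnegative functions $R_t^1f\in X_0$, and the implication follows by continuity.

For the converse, define $F$ by \eqref{eq:F} with the infimum restricted to $f\ge0$. We check the compactness needed for Lemma \ref{lem:cheb}, including the case $s=1$. Let $0\le f_j\rightharpoonup f$ in $X_{-1}$. Along a subsequence, $u(f_j)$ converges uniformly and weakly in $X_1$ to some $u\in K$. Then $|u(f_j)-u|\le\min\{2\delta,\eta_j\}$ with $\eta_j\to0$, and this bound tends to zero in $X_1$. Since $f_j\ge0$, we get $\langle f_j,u(f_j)-u\rangle\to0$. Passing to the limit in \eqref{eq:VI} shows that $u=u(f)$. Hence the infimum in $F$ is attained when finite, and the sublevel sets are compact.

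Suppose that the optimal pile is unique for all smooth targets. Then $F$ is convex, and \eqref{eq:forced} shows that $Au(f)\ge0$ for every admissible $f$. For the constant source $f=N>0$, testing \eqref{eq:VI} with $\delta$ gives
\[
0\le N\int_\Omega(\delta-u(N))\dd x\le\epsilon|\Omega|.
\]
Thus $u(N)\rightharpoonup\delta$ in $X_1$ as $N\to\infty$, and $A\delta\ge0$.
\end{proof}

\section{Regularization and solution algorithms}\label{sec:alg}

We keep $\varphi$ constant. The regularized state equation of \cite{AR} is
\begin{equation}\label{eq:reg}
\epsilon Au+\gamma\pcal(u)=f,\qquad\pcal(u):=\rmD'P(\rmD u),\qquad P(\xi):=\min\{1,(|\xi|-\varphi)^+\}\frac\xi{|\xi|},
\end{equation}
with $\gamma>0$. Here $\rmD$ is either $\nabla$ or an approximation $\rmD_\mu$, for which we take the forward difference quotients with step $\mu$. The operator $\pcal$ is monotone, so the solution map of \eqref{eq:reg} is Lipschitz from $X_{-1}$ to $X_1$. The uniqueness found above does not survive this regularization, even on a convex table.

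\begin{theorem}\label{thm:reg}
Let $s\in[0,1)$ and $\gamma>0$. Let $\rmD=\nabla$, or $\rmD=\rmD_\mu$ with $\mu$ sufficiently small. If \eqref{eq:VI} is replaced by \eqref{eq:reg}, then for some target in $C_c^\infty(\Omega)$ problem \eqref{eq:P} has two global minimizers.
\end{theorem}

\begin{proof}
The functional \eqref{eq:F} is now
\[
F(u)=\frac12\|u\|_0^2+\lambda\|\epsilon Au+\gamma\pcal(u)\|_{-s}^2.
\]
Its sublevel sets are compact as before. By Lemma \ref{lem:cheb}, it suffices to show that $F$ is not convex.

Let first $\rmD=\nabla$. Choose $0\ne\zeta\in C_c^\infty(\Omega)$ with $|\zeta|\le\frac14\min\{1,\varphi\}$, and $v\in C_c^\infty(\Omega)$ with $\nabla v=(\varphi+\frac12)e_1$ on the support of $\zeta$. Put $w_k:=k^{-1}\zeta\sin(kx_1)$ and $m:=\|\zeta\|_0/\sqrt2$. As $k\to\infty$,
\[
\|w_k\|_r\le k^{r-1}(m+o(1))\quad\text{for }0\le r\le2.
\]
This holds with equality for $r=0,1,2$, and follows for the other $r$ by interpolation. Fix $\vartheta\in(1/2,1)$ with $\vartheta(\epsilon+\gamma)^2>\epsilon^2$, and write
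\[
v+w_k=(1-\vartheta)\,\frac v{1-\vartheta}+\vartheta\,\frac{w_k}\vartheta.
\]
The value $F(v/(1-\vartheta))$ is finite, since $P$ is Lipschitz. For large $k$ we have $|\nabla w_k|/\vartheta<\varphi$, so
\[
\vartheta F(w_k/\vartheta)\le\lambda\,\frac{\epsilon^2}\vartheta\,k^{2-2s}(m^2+o(1)).
\]
On the support of $\zeta$ we have $P(\nabla v+\nabla w_k)=\frac12e_1+\nabla w_k+O(1/k)$. Therefore
\[
\langle\epsilon A(v+w_k)+\gamma\pcal(v+w_k),w_k\rangle=(\epsilon+\gamma)m^2+o(1).
\]
Dividing by $\|w_k\|_s$ gives
\[
F(v+w_k)\ge\lambda(\epsilon+\gamma)^2k^{2-2s}(m^2+o(1)).
\]
By the choice of $\vartheta$, the convexity inequality fails by an amount that tends to infinity with $k$.

Now let $F_\mu$ be the functional for $\rmD_\mu$. For fixed $u\in C_c^\infty(\Omega)$, the functions $\rmD_\mu'P(\rmD_\mu u)$ are bounded in $L^2(\Omega)$ and converge weakly to $-\operatorname{div}P(\nabla u)$ as $\mu\downarrow0$. Hence $F_\mu(v/(1-\vartheta))$ stays bounded, and $\liminf_{\mu\downarrow0}F_\mu(v+w_k)\ge F(v+w_k)$. Also $F_\mu(w_k/\vartheta)=F(w_k/\vartheta)$ for small $\mu$. Fixing $k$ large, we see that $F_\mu$ is not convex for any sufficiently small $\mu$.
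\end{proof}

This suggests passing to \eqref{eq:Q} first and penalizing afterwards. Let $\Omega\subset\R^2$ be convex and $Y'=L^2(\Omega)$. Take $\rmD=\nabla$, and let $J_\pcal\ge0$ be the convex potential of $\pcal$ that vanishes exactly on $K$. The strongly convex functional
\[
\frac12\|u-u^d\|_0^2+\lambda\epsilon^2\|u\|_2^2+\gamma J_\pcal(u)
\]
has a unique minimizer $u_\gamma\in X_2$, characterized by
\begin{equation}\label{eq:newton}
2\lambda\epsilon^2A^2u+u+\gamma\pcal(u)=u^d\quad\text{in }X_{-2}.
\end{equation}
Comparing with the value at $\bar u$ shows that, as $\gamma\to\infty$, every weak limit point of $u_\gamma$ solves \eqref{eq:Q} and $\|u_\gamma\|_2\to\|\bar u\|_2$. So $\epsilon Au_\gamma$ converges in $L^2(\Omega)$ to the global solution $\bar f$ of \eqref{eq:P}.

Equation \eqref{eq:newton} also avoids the norm gap that leads \cite{AR} to work with $\rmD_\mu$. By \cite[Lemma 3]{AR}, $P$ is Newton differentiable from $L^3(\Omega)^2$ to $L^{3/2}(\Omega)^2$, and its derivative is positive semidefinite by the proof of \cite[Lemma 5]{AR}. On a convex planar domain, $X_2=H^2(\Omega)\cap H_0^1(\Omega)$ embeds in $W^{1,3}(\Omega)$. Hence $\pcal:X_2\to X_{-2}$ is Newton differentiable for the true gradient, and the linearizations of \eqref{eq:newton} have inverses bounded by $(2\lambda\epsilon^2)^{-1}$. By \cite[Theorem 8.16]{IK}, the semismooth Newton method for \eqref{eq:newton} converges locally superlinearly in $X_2$.

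\section{Conclusion and open questions}

Uniqueness in \eqref{eq:P} is decided by the invariance of $K$ under fractional resolvents, and for a homogeneous material by the sign of $(-\Delta)^{1-s}\delta$. When this sign is nonnegative, no material slides under the optimal source, and that source is found by solving one convex problem.

Three questions remain. First, Theorem \ref{thm:abs} applies to variable $\varphi$, but Lemma \ref{lem:dist} uses translations, and we have no comparable scalar test for mixtures of materials. Second, we do not know a geometric description of all tables with $s_*<1$, a class that lies between those in items (ii) and (iii) of Theorem \ref{thm:main}. Third, our proof of nonuniqueness is indirect, and it would be useful to have explicit targets with two optimal piles.

\end{document}
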